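# Greedy Relaxation from a Subsolution Is Instance Optimal for Uniformly Elliptic Energies on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of relaxations minimizes an energy on a graph by optimizing one vertex at a time. We compare the greedy order of updates with the best order for the same instance. Suppose that the energy is uniformly elliptic, not necessarily quadratic, and that the starting point is a subsolution. We prove that for every $t$, $Ct$ greedy steps leave no more energy than *any* $t$ relaxations. The constant $C$ depends only on the ellipticity ratio, and not otherwise on the graph, its weights, the labels or the accuracy. For block updates of convex submodular energies with a bounded curvature ratio on each block, we prove a comparison that loses a factor logarithmic in the accuracy, and we show that this loss is necessary. For the $p$-Laplacian with $p\neq2$, both comparisons fail.

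**Keywords:** Method of relaxations, Gauss–Southwell rule, instance optimality, nonlinear Dirichlet problem, learning on graphs.

## 1 Introduction

We consider the problem of extending labels from a few vertices of a graph to all the others. A standard approach takes the extension of least energy, where the energy may be quadratic [ZGL03] or not [HL09]. The *method of relaxations* finds this extension by repeatedly choosing a vertex and giving it the best value for the current values of its neighbors. Its only freedom is the order of the vertices.

Marié and Herbster [MH06] study the greedy order, which goes back to Gauss and Southwell [Sou40]. For the quadratic energy on $n$ vertices they prove a worst-case bound of order $n^4$ steps. They also compare a greedy step with a pass through all the vertices, and propose a heap to maintain the greedy choice. Behind these points lies one question: how much faster could a better order be on the problem at hand?

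Most analyses of greedy relaxation bound its contraction factor and compare it with that of a random order [GO12, NSL+15, FS22]. Nutini et al. [NSL+15, §6.2] note that the normalized greedy rule is optimal for a single step on a quadratic, and that a schedule which plans ahead could be faster. For a related iteration, finding the best schedule leads to a dynamic program [ABL21]. Lower bounds valid for every order are known on particular graphs: for mass transport on the line [PPT+09] and on lattices, trees and some other families [FPR17], and for $p$-Laplacian relaxation on extremal graphs [ANP25].

In this paper we compare the greedy order with the best order on every weighted graph. We start from a *subsolution*, a state in which no relaxation would lower a value. For interpolation, the constant equal to the smallest label is such a state. Our main result, Theorem 1, is that for an energy with ellipticity ratio $\kappa$,

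$$\text{energy after } O(\kappa^3\log 2\kappa)\cdot t \text{ greedy steps}\ \le\ \text{energy after any } t \text{ relaxations}.$$

The competing order may be chosen with full knowledge of the solution and of $t$. There is no error term and no factor in front of the energy. The result also holds when vertices have different update costs. We know of no published comparison of this kind for relaxation, even for quadratic energies. A theorem of the same form is known for adaptive mesh refinement [DKS16].

We then examine what happens when the assumptions are weakened. With block updates, or with edge penalties whose curvature can vanish, a bounded curvature ratio on each block still gives a comparison up to a logarithmic factor (Theorem 2). That factor is necessary in both cases, and for the $p$-Laplacian with $p\ne2$ even this weaker comparison is false (Theorem 3).

The main difficulty is to avoid the logarithm. The greedy algorithm works through the scales of the residual one after another, whereas a competitor might cover many scales with one well-timed step. We show that ellipticity makes such steps rare.

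Sects. 2–4 introduce the energies. In Sect. 5 we prove two inequalities valid for every order. They are applied to the greedy order in Sect. 6, and Sect. 7 discusses consequences and restrictions.

## 2 The Nonlinear Dirichlet Problem

Let $G$ be a finite connected graph with edge weights $A_{ij}>0$. At least one vertex carries a fixed label $x_j=y_j$, and $V$ is the set of unlabelled vertices. Our model problem is to minimize

$$F(x)=\sum_{(i,j)\in E(G)}A_{ij}\,\phi(x_i-x_j)+\frac a2\sum_{i\in V}x_i^2,\qquad x\in\mathbb R^V, \tag{1}$$

where $\phi$ is even, convex and continuously differentiable, and $a\ge0$. In electrical terms, the edges are nonlinear resistors with current $A_{ij}\phi'(x_i-x_j)$.

The choice $\phi(s)=s^2/2$ gives problems (P1) and (P2) of [MH06]. The choice $\phi(s)=|s|^p/p$ with $a=0$ gives the *$p$-Laplacian*.

## 3 Notation

A *state* is a vector in $\mathbb R^V$. Inequalities, maxima $x\vee v$ and positive parts $v_+$ are taken coordinatewise. We write $e_i$ for a coordinate vector and $\mathbf 1_U$ for the indicator of $U\subseteq V$.

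Updating vertex $i$ has a *cost* $c_i>0$. Taking $c_i=1$ counts steps, and taking $c_i$ equal to the number of neighbors counts edge operations. We put

$$c(U)=\sum_{i\in U}c_i,\qquad \langle u,v\rangle=\sum_ic_iu_iv_i,\qquad \|v\|_1=\sum_ic_i|v_i|,\qquad \|v\|_\infty=\max_i|v_i|.$$

The *residual* is $r_i(x)=-\partial_iF(x)/c_i$. Convexity of $F$ then reads

$$F(v)\ge F(x)+\langle r(x),x-v\rangle. \tag{2}$$

A state $x$ is a *subsolution* if $r(x)\ge0$. For (1), the constant $\min_jy_j$ is a subsolution when $a=0$, and the constant $\min(0,\min_jy_j)$ always is.

To *relax* a block $B\subseteq V$ is to minimize $F$ over the coordinates in $B$. The result is denoted by $R_Bx$, and the decrease of $F$ is the *gain*. Unless stated otherwise, $B$ is a single vertex.

## 4 Cooperative and Elliptic Energies

### 4.1 Comparison of States

**Definition 1.** A convex, continuously differentiable function $F$ on $\mathbb R^V$ is *cooperative* (or submodular) if $r_i(x)$ is nondecreasing in $x_j$ for all $j\ne i$.

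Every energy (1) is cooperative. The following facts are classical in the theory of nonlinear Gauss–Seidel iterations [Rhe70].

**Lemma 1.** *Let $F$ be cooperative.*

1. *If $r_i(x)\ge0$ whenever $x_i>v_i$, then $F(x\vee v)\le F(v)$. In particular this holds for all $v$ if $x$ is a subsolution.*
2. *Suppose that minimization over $B$ always has a unique solution. If $r(v)\ge0$ on $B$ and $v\le x$ outside $B$, then $v\le R_Bx$. Consequently $R_B$ preserves order, and it maps a subsolution $x$ to a subsolution $R_Bx\ge x$.*

*Proof.* Let $w=x\vee v$. Where $w_i>v_i$ we have $w_i=x_i$, so $r_i(w)\ge r_i(x)\ge0$. By (2), $F(v)\ge F(w)+\langle r(w),w-v\rangle\ge F(w)$.

For the second part, the first gives $F(v\vee R_Bx)\le F(R_Bx)$. These two states agree outside $B$, so they are equal by uniqueness. Taking $v=R_Bx'$ with $x'\le x$ shows that $R_B$ preserves order. Taking $v=x$ shows that $R_Bx\ge x$ for a subsolution. The residual of $R_Bx$ is then zero on $B$ and at least $r(x)$ elsewhere. □

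### 4.2 Ellipticity

**Definition 2.** Let $\kappa\ge1$. A function $F\in C^2(\mathbb R^V)$ is *$\kappa$-elliptic* if there is a symmetric positive definite matrix $M$, with $M_{ij}\le0$ for $i\ne j$, such that for all $x$

$$M\preceq\nabla^2F(x)\preceq\kappa M,\qquad \kappa M_{ij}\le\partial_i\partial_jF(x)\le M_{ij}\quad(i\ne j). \tag{3}$$

The energy (1) is $\kappa$-elliptic if $\phi\in C^2$ and $1\le\phi''\le\kappa$. Indeed, take for $M$ the Laplacian of $G$ restricted to $V$, plus $aI$. Thus $\kappa$ is unrelated to the condition number, and (P1) and (P2) have $\kappa=1$ on every graph.

*Note:* if $a=0$ and the start lies between the extreme labels, so do all iterates. Only the values of $\phi''$ on a bounded interval then matter. Every $\phi\in C^2$ with $\phi''>0$ is covered in this way, for example $\sqrt{1+s^2}$ or $\log\cosh s$, with $\kappa$ depending on $\phi$ and on the range of the labels.

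Multiplying the coordinates by positive constants preserves (3), subsolutions and relaxations. For elliptic energies we therefore **assume that $M_{ii}=c_i$**. Define

$$P_{ij}=-M_{ij}/c_i\ge0\quad(i\neq j),\qquad P_{ii}=0,\qquad Q(v)=v^\top Mv,$$

so that $u^\top Mv=\langle u,v\rangle-\langle u,Pv\rangle$. Integrating (3) along line segments gives

$$(Pv)_i\le r_i(x+v)-r_i(x)\le\kappa(Pv)_i\qquad(v\ge0,\ v_i=0), \tag{4}$$

$$s\le r_i(x)-r_i(x+se_i)\le\kappa s\qquad(s\ge0), \tag{5}$$

$$\tfrac12Q(v)\le F(x+v)-F(x)+\langle r(x),v\rangle\le\tfrac\kappa2Q(v)\qquad(v\in\mathbb R^V). \tag{6}$$

## 5 Properties of Admissible Runs

In this section $F$ is $\kappa$-elliptic. An *admissible step* at $i$ raises $x_i$ and leaves $r_i\ge0$. It costs $c_i$, and its *length* is the increase of $x_i$. An *admissible run* is a finite sequence of such steps. Steps that change nothing are deleted.

By Lemma 1, any sequence of relaxations from a subsolution is an admissible run. So is any sequence of under-relaxations. By (5), an admissible step of length $\sigma$ ending at a state $x$ decreases $F$ by

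$$c_i\int_0^\sigma r_i(x-\xi e_i)\,d\xi\ \ge\ \tfrac12c_i\sigma^2. \tag{7}$$

### 5.1 Clipping a Run

The next lemma is a nonlinear form of two ideas from controlled diffusion. The first is that extra moves never hurt [FPR17, Lemma 3.1]. The second is to compare total displacement with energy by the Cauchy–Schwarz inequality ([PPT+09], [FPR17, Lemma 2.6]).

**Lemma 2.** *Let $z^0,\dots,z^T=z$ be an admissible run of cost $t$, updating the vertices $i_0,\dots,i_{T-1}$. For every state $v$, the clipped run $(z^s\vee v)_s$ is admissible.*

*Suppose moreover that $v\ge z^0$ and $r(v)\le\lambda$, where $\lambda>0$. Let $h=(z-v)_+$, and let $\sigma_s\geq 0$ be the length of step $s$ after clipping. Then*

$$\sum_sc_{i_s}\sigma_s^2+Q(h)\le2\lambda\|h\|_1,\qquad \|h\|_1\le2\lambda t,\qquad F(v)-F(z\vee v)\le2\lambda^2t. \tag{8}$$

*Proof.* If step $s$ still raises $i=i_s$ after clipping, then $z^{s+1}\vee v$ and $z^{s+1}$ agree at $i$. Hence $r_i(z^{s+1}\vee v)\ge r_i(z^{s+1})\ge0$, and the step is admissible.

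When $v\ge z^0$, the clipped run goes from $v$ to $v+h$. By (7) and (6),

$$\tfrac12\sum_sc_{i_s}\sigma_s^2\le F(v)-F(v+h)\le\lambda\|h\|_1-\tfrac12Q(h).$$

This is the first inequality. Next, $\|h\|_1^2=(\sum_sc_{i_s}\sigma_s)^2\le t\sum_sc_{i_s}\sigma_s^2\le2\lambda t\|h\|_1$, which gives the second. The third follows from the second and the display. □

### 5.2 Long Steps Are Rare

Consider a state $X$ with small residual, and a vertex that jumps from far below $X_i$ up to $X_i$. Its neighbors must already be close to $X$, so they have advanced while this vertex was holding them back. This requires energy, and little is available. The following lemma makes this precise. The vector $f$ measures how strongly the jumping vertices are coupled to the rest of the graph.

**Lemma 3.** *Consider an admissible run from a subsolution $z^0$ to $z$. Let $z^0\le X\le z$ and $0\le r(X)\le\lambda$, where $\lambda>0$. Let $f\ge0$ be a vector, let $0<\epsilon\le1/(8\kappa^2)$, and put $\Lambda=\lambda/\epsilon^2$. Suppose that for each $i$ in a set $U$,*

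- *$(Pf)_i\ge1$, and*
- *a single step of the run raises coordinate $i$ from at most $X_i-\Lambda$ to at least $X_i$.*

*Then*

$$c(U)\le12\kappa^2\epsilon\left(\frac{\|z-X\|_1}{\lambda}+\|f\|_1+Q(f)\right).$$

*Proof.* Put $h=z-X$, $\beta=\|h\|_1/\lambda$ and $\mu=\lambda/\epsilon=\epsilon\Lambda$. Let $W=\{i\in U:\mu f_i\le\Lambda/2\}$. By Markov's inequality,

$$c(U\setminus W)\le2\epsilon\|f\|_1. \tag{9}$$

Define a state $v$ by $v_i=X_i-\Lambda$ on $W$ and $v_i=X_i-\mu f_i$ elsewhere. For $i\in W$ let

$$\rho_i(\xi)=r_i(X-\xi e_i),\qquad I_i=\int_0^\Lambda\rho_i(\xi)\,d\xi .$$

Note that $\rho_i(\xi)\ge0$ for $\xi\ge0$. We estimate $F(v)-F(X)$ along two different paths.

*Upper bound.* First move from $X$ to $X-\mu f$. By (6), this raises $F$ by at most $\lambda\mu\|f\|_1+\frac\kappa2\mu^2Q(f)$. Then lower the coordinates $i\in W$ to $X_i-\Lambda$, one at a time.

When coordinate $i$ is at $X_i-\xi$, all the others are at or below $X-\mu f$. By (4), its residual is at most $\rho_i(\xi)-\mu$. The variable $\xi$ runs over $[\mu f_i,\Lambda]$, an interval of length at least $\Lambda/2$. Therefore

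$$F(v)-F(X)\le\lambda\mu\|f\|_1+\tfrac\kappa2\mu^2Q(f)+\sum_{i\in W}c_i\left(I_i-\tfrac12\mu\Lambda\right). \tag{10}$$

*Lower bound.* Follow the clipped run $(z^s\vee v)_s$. It starts at energy at most $F(v)$ by Lemma 1, it never increases $F$, and it ends at $z$.

For $i\in W$, one of its steps raises coordinate $i$ from exactly $X_i-\Lambda$ to at least $X_i$. Let $w$ be the state during this step at which $w_i=X_i$. The residual at $i$ is nonnegative from $w$ to the end of the step. Write $w=X-\ell+(w-X)_+$, where $\ell=(X-w)_+$. Both $\ell$ and $(w-X)_+$ vanish at $i$, and $(w-X)_+\le h$. By (4),

$$0\le r_i(w)\le\lambda-(P\ell)_i+\kappa(Ph)_i .$$

Using (4) again,

$$r_i(w-\xi e_i)\ge\rho_i(\xi)-\kappa(P\ell)_i\ge\rho_i(\xi)-\kappa\lambda-\kappa^2(Ph)_i.$$

Integrating over $\xi\in[0,\Lambda]$ and multiplying by $c_i$ gives a lower bound on the decrease of $F$ in this step. We sum over $W$ and use $F(z)\ge F(X)-\lambda^2\beta$, which follows from (2). This gives

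$$F(v)-F(X)\ge-\lambda^2\beta+\sum_{i\in W}c_i\left(I_i-\kappa\lambda\Lambda-\kappa^2\Lambda(Ph)_i\right). \tag{11}$$

*Comparison.* The integrals $I_i$ cancel between (10) and (11). Dividing by $\lambda\Lambda=\mu^2$, we obtain

$$\frac{c(W)}{2\epsilon}\le\kappa\,c(W)+\frac{\kappa^2}{\lambda}\langle\mathbf 1_W,Ph\rangle+\epsilon^2\beta+\epsilon\|f\|_1+\frac\kappa2Q(f).$$

We have $Q(\mathbf 1_W)\le c(W)$, and $Q(h)\le2\lambda^2\beta$ by Lemma 2 applied at $X$. The Cauchy–Schwarz inequality for $M$ yields

$$\langle\mathbf 1_W,Ph\rangle=\langle\mathbf 1_W,h\rangle-\mathbf 1_W^\top Mh\le\lambda\beta+\lambda\sqrt{2\beta\,c(W)}\le\lambda\left(2\beta+\tfrac12c(W)\right).$$

Since $\kappa+\kappa^2/2\le1/(4\epsilon)$, it follows that

$$c(W)\le4\epsilon\left(3\kappa^2\beta+\epsilon\|f\|_1+\tfrac\kappa2Q(f)\right).$$

Adding (9) completes the proof. □

## 6 Greedy Relaxation Algorithms

### 6.1 Selection Rules

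A *greedy run* $x^0,x^1,\dots$ starts from a subsolution and relaxes a vertex chosen by one of the following rules, with ties broken arbitrarily.

- The *steepest* rule maximizes $r_i$. Before the rescaling of Sect. 4.2, this quantity is $-\partial_iF/\sqrt{c_iM_{ii}}$.
- The *maximum improvement* rule maximizes the gain divided by the cost.

The two rules coincide for quadratic energies, with $M=\nabla^2F$. For a $\kappa$-elliptic energy and either rule, the length $\delta$ of the step taken from $x$ at the chosen vertex $i$ satisfies

$$\|r(x)\|_\infty/\kappa\le\delta\le r_i(x). \tag{12}$$

The upper bound, and the lower bound for the steepest rule, are immediate from (5). For the other rule, (5) shows that the best gain per unit cost is at least $\|r(x)\|_\infty^2/(2\kappa)$, while a relaxation of length $\delta$ gains at most $\kappa\delta^2/2$ per unit cost.

### 6.2 Optimality for Elliptic Energies

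We first show that no run can overtake the greedy run, coordinate by coordinate, at a much smaller cost.

**Lemma 4.** *Let $F$ be $\kappa$-elliptic, let $\theta>0$, and let $x^N$ be the first state of a greedy run with $\|r(x^N)\|_\infty\le\theta$. Suppose that an admissible run of cost $t$ leads from $x^0$ to a state $z\ge x^N$. Then the first $N$ greedy steps cost at most $C_1\kappa\log(2\kappa)\,t$, where $C_1$ is an absolute constant.*

*Proof.* We call the run ending at $z$ the *competitor*.

*Stages.* For $k\ge0$ let $\lambda_k=2^k\theta$, and let $X^k$ be the first greedy state with $\|r\|_\infty\le\lambda_k$. Thus $X^0=x^N$, and $X^k=x^0$ for large $k$. For $k\ge1$, *stage $k$* consists of the steps from $X^k$ to $X^{k-1}$. Stages occur in decreasing order of $k$ and may be empty. By (12), every step of stage $k$ has length greater than $\lambda_k/(2\kappa)$. Put

$$f^k=\frac{X^{k-1}-X^k}{\lambda_k},\qquad\alpha_k=\|f^k\|_1,\qquad\alpha=\sum_{k\ge1}\alpha_k,\qquad\beta_k=\frac{\|z-X^k\|_1}{\lambda_k}.$$

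The greedy cost is at most $2\kappa\alpha$, so it suffices to prove $\alpha=O(\log2\kappa)\,t$. We may assume $\alpha>t$.

Since $F(X^{k-1})\le F(X^k)$, inequality (6) gives

$$Q(f^k)\le2\alpha_k. \tag{13}$$

Lemma 2 gives $\beta_0\le2t$. Also $\beta_k=2^{-k}\beta_0+\sum_{l=1}^k2^{l-k}\alpha_l$, and so

$$\sum_{k\ge1}\beta_k\le2t+2\alpha\le4\alpha. \tag{14}$$

*Segments.* When $f^k_i>0$, call the interval $[X_i^k,X_i^{k-1}]$ a *segment* of vertex $i$, and give it weight $c_i$. Let $S$ be the total weight of the segments. The segments of $i$ tile $[x_i^0,x_i^N]$. The competitor's steps at $i$, viewed as intervals, tile the larger interval $[x_i^0,z_i]$.

A *piece* is an intersection of positive length between a segment and a competitor step at the same vertex $i$. It also has weight $c_i$. At each vertex, the number of pieces is at most the number of segments plus the number of steps. The pieces therefore have total weight at most $S+t$.

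A competitor step contains at most one piece of stage $k$, and this piece is no longer than the step clipped at $X^k$. By (8),

$$\sum_{\text{pieces of stage }k}c_i\left(\frac{\text{length}}{\lambda_k}\right)^2\le2\beta_k.$$

The sum of $c_i\cdot\text{length}/\lambda_k$ over all pieces is $\alpha$. By the Cauchy–Schwarz inequality and (14), $\alpha^2\le(S+t)\cdot8\alpha$. Hence

$$\alpha\le8(S+t). \tag{15}$$

*Deep segments.* It remains to bound $S$. Let $R\ge8$ be the least integer with

$$204\,\kappa^7\sum_{D\ge R}D^2\,2^{-D/4}\le\frac1{16}. \tag{16}$$

Then $R=O(\log2\kappa)$. Call a segment *deep* if one competitor step contains both it and the $R$ preceding segments of the same vertex. A segment that is not deep either has the upper endpoint of a competitor step in its interior, or is among the first $R$ segments contained in a competitor step. Such segments have total weight at most $(R+1)t$.

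Consider a deep segment of vertex $i$ in stage $k$. Let

$$k+D=k_0>k_1>\dots>k_R=k$$

be the stages of the $R$ preceding segments and of the segment itself. Then $D\ge R$. Let $U_{k,D}$ be the set of vertices that arise in this way with given $k$ and $D$. We verify the hypotheses of Lemma 3 for this set, with

$$X=X^k,\qquad\lambda=\lambda_k,\qquad\epsilon^2=2\kappa\,2^{-D},\qquad f=2\kappa^2\,2^{D/8}\sum_{l=k}^{k+D}f^l .$$

First, (16) implies $2^D\ge128\kappa^5$, so $\epsilon\le1/(8\kappa^2)$.

Second, the segment of stage $k+D$ has length greater than $\lambda_{k+D}/(2\kappa)=\lambda_k/\epsilon^2=\Lambda$. The competitor step therefore starts below $X_i^k-\Lambda$, and it ends above $X_i^k$.

Third, two consecutive stages $k'>k''$ in the list satisfy $k'-k''\le D/R\le D/8$. The last greedy relaxation of $i$ in stage $k'$ leaves $r_i=0$. The next relaxation of $i$ is in stage $k''$, and by (12) it finds $r_i>\lambda_{k''}/(2\kappa)$. Between the two, the state rises by at most

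$$X^{k''-1}-X^{k'}=\sum_{l=k''}^{k'}\lambda_lf^l\le\lambda_{k'}\sum_{l=k}^{k+D}f^l.$$

By (4), $\lambda_{k''}/(2\kappa)\le\kappa\lambda_{k'}\sum_{l=k}^{k+D}(Pf^l)_i$. This gives $(Pf)_i\ge1$.

*Summation.* By (13) and convexity of $Q$,

$$\|f\|_1+Q(f)\le4\kappa^4\,2^{D/4}(2D+3)\sum_{l=k}^{k+D}\alpha_l.$$

We apply Lemma 3 and sum over $k$, using (14) and $D\ge8$:

$$\sum_{k\ge1}c(U_{k,D})\le12\kappa^2\sqrt{2\kappa}\,2^{-D/2}\left[4+4\kappa^42^{D/4}(2D+3)(D+1)\right]\alpha\le204\,\kappa^7D^22^{-D/4}\alpha.$$

By (16), the deep segments have total weight at most $\alpha/16$. Thus $S\le(R+1)t+\alpha/16$, and (15) gives $\alpha\le16(R+2)t$. □

We can now compare the energies.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ be $\kappa$-elliptic, let the costs be arbitrary, and let $x^0$ be a subsolution. Let $z$ be obtained from $x^0$ by any sequence of relaxations, or any admissible run, of cost $t$. If the first $m$ steps of a greedy run from $x^0$ cost more than $C\kappa^3\log(2\kappa)\,t$, then*

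$$F(x^m)\le F(z).$$

*Proof.* Suppose that $F(x^m)>F(z)$. We bound the cost of the $m$ steps. Let $\theta=\min_{j\le m}\|r(x^j)\|_\infty$, and let $N$ be the first index attaining this minimum. We have $\theta>0$, because none of these states minimizes $F$. By Lemmas 1 and 2,

$$F(z\vee x^N)\le F(z)<F(x^m)\le F(x^N)\le F(z\vee x^N)+2\theta^2t. \tag{17}$$

Each of the $m$ greedy steps has length at least $\theta/\kappa$. By (7), an admissible step of this length gains at least $\theta^2/(2\kappa^2)$ per unit cost. By (17), the steps from $x^N$ to $x^m$ therefore cost at most $4\kappa^2t$.

For the first $N$ steps, we extend the competitor by the clipped run $(x^j\vee z)_{j\le N}$. This run is admissible and leads from $z$ to $z\vee x^N$. By (17), it gains at most $2\theta^2t$. Its steps are of two kinds.

- Steps not shortened by clipping have length at least $\theta/\kappa$. They cost at most $4\kappa^2t$ in total.
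- A step at $i$ that is shortened but not deleted satisfies $x_i^j<z_i<x_i^{j+1}$. This happens at most once for each vertex, and only at vertices updated by the competitor. Such steps cost at most $t$ in total.

The extended run costs at most $6\kappa^2t$ and ends at or above $x^N$. By Lemma 4, the first $N$ greedy steps cost at most $6C_1\kappa^3\log(2\kappa)\,t$. Adding the two bounds proves the theorem. □

*Note:* the selection rule entered only through (12). It is enough to relax a vertex with $r_i\ge\eta\|r\|_\infty$ for a fixed $\eta\in(0,1]$. The theorem then holds with $\kappa/\eta$ in place of $\kappa$.

### 6.3 Blocks and Non-elliptic Energies

Now let $F$ be only cooperative. Fix a family of blocks $B\subseteq V$, possibly overlapping, with costs $c_B>0$. We say that $F$ has *curvature ratio $\kappa$* on these blocks if each $B$ has a positive definite quadratic form $Q_B$ such that

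$$\tfrac12Q_B(v)\le F(x+v)-F(x)+\langle r(x),v\rangle\le\tfrac\kappa2Q_B(v) \tag{18}$$

for all $x$ and all $v$ supported in $B$.

A $\kappa$-elliptic energy satisfies (18) for every family of blocks, which covers the greedy Schwarz method with exact solves on sets of vertices. For single vertices, (18) allows the curvature of an edge to vanish. For example, (1) with the Huber penalty and $a>0$ has curvature ratio $1+\max_i\sum_jA_{ij}/a$.

The next proof follows the classical analysis of greedy maximization [NWF78], with (19) in place of diminishing returns.

**Theorem 2.** *Let $F$ be cooperative with curvature ratio $\kappa$ on the blocks, and let $x^0$ be a subsolution. Let $z$ be obtained from $x^0$ by block relaxations of total cost $t>0$. If the first $m$ maximum improvement steps cost $T$, then*

$$F(x^m)-F(z)\le e^{-T/(4\kappa t)}\left(F(x^0)-F(z)\right).$$

*Proof.* Let $x\ge x^0$ be a subsolution, and let $\gamma$ be the best gain per unit cost at $x$. We claim that

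$$F(x)-F(z)\le4\kappa\gamma t. \tag{19}$$

Relax the competitor's blocks $B_1,B_2,\dots$ starting from $x$. By Lemma 1 we reach a subsolution $w\ge z$, and so $F(w)\le F(z)$. Let $v^s$ and $g_s$ be the displacement and the gain of step $s$, and let $g=\sum_sg_s=F(x)-F(w)$.

The lower bound in (18), applied at the end of step $s$, gives $Q_{B_s}(v^s)\le2g_s$. The upper bound, applied at $x$ to the best multiple of $v^s$, gives $\langle r(x),v^s\rangle^2\le2\kappa\gamma c_{B_s}Q_{B_s}(v^s)$. By (2) and the Cauchy–Schwarz inequality,

$$g\le\sum_s\langle r(x),v^s\rangle\le\sum_s2\sqrt{\kappa\gamma c_{B_s}g_s}\le2\sqrt{\kappa\gamma tg}.$$

This proves (19). A greedy step of cost $c_B$ therefore multiplies a positive gap $F(x)-F(z)$ by at most $1-c_B/(4\kappa t)\le e^{-c_B/(4\kappa t)}$. A gap that is not positive remains so. □

### 6.4 Lower Bounds

The first two examples below show that the exponential in Theorem 2 cannot be improved, apart from the constant in the exponent. The third shows that $p=2$ is the only $p$-Laplacian for which either conclusion holds.

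**Theorem 3.** *Use unit costs and the maximum improvement rule. In each case below there are an energy, a subsolution $x^0$, and a state $z$ reached by $t$ relaxations, such that $\Delta_m=F(x^m)-F(z)$ has $\Delta_0>0$ and the stated behavior.*

(a) *For every $n\ge1$: a quadratic elliptic energy with overlapping blocks, with $t=2$ and $\Delta_m\ge3^{-m-1}\Delta_0$ for $m<n$.*

(b) *For every $n\ge2$: a cooperative energy on a path, with curvature ratio $3$ on single vertices, with $t=n$ and $\Delta_m\ge4^{-n}\Delta_0$ for $m\le n(n-1)/4$.*

(c) *For every $p\in(1,\infty)\setminus\{2\}$ and every integer $K\ge1$: a $p$-Laplacian on a weighted graph with single vertex updates, with $\Delta_{Kt}>\Delta_0/2$.*

*Proof.* **Part (a).** This is the familiar bad example for greedy set cover, cf. [Joh74]. Take a $2\times n$ array of variables, all starting at $-1$, with $F=\frac12\sum_{j,k}3^{-k}x_{jk}^2$. The blocks are the rows and the columns. The two rows give $F(z)=0$.

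After columns $1,\dots,k-1$ are relaxed, column $k$ gains $3^{-k}$ and a row gains less than $\frac343^{-k}$. The greedy rule thus takes the columns in order, and $\Delta_m\ge3^{-m-1}$ while $\Delta_0<1$.

**Part (b).** In the variables $u=-x$, let

$$F=\frac12\sum_{i=1}^nu_i^2+\frac12\sum_{i=1}^{n-1}(u_i-u_{i+1})_+^2,\qquad u_i^0=2^{i-n}.$$

The curvature in each coordinate lies between 1 and 3. The start is a subsolution with $F<1$. Relaxing $1,2,\dots,n$ in order gives $u=0$.

We show that the greedy run proceeds in rounds $L=0,\dots,n-2$. Call a vertex *high* in round $L$ if $i\ge n-L$ and $i\equiv n-L \pmod 2$. At the start of round $L$,

- the high vertices have $u_i=2^{-L}$,
- the other vertices $i\ge n-L$ have $u_i=2^{-L-1}$,
- the vertices $i<n-L$ have their initial values.

This holds for $L=0$. In round $L$, the neighbors of a high vertex have value $2^{-L-1}$. Relaxing it gives $u_i=2^{-L-2}$ and gains at least $\frac7{16}4^{-L}$. Relaxing a vertex with $u_j\le2^{-L-1}$ cannot increase $u_j$, so it gains at most

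$$\tfrac12u_j^2+\tfrac12(u_j-u_{j+1})_+^2\le\tfrac144^{-L},$$

where the second term is absent for $j=n$. The greedy rule therefore relaxes each high vertex once, which produces the configuration of round $L+1$.

Round $L$ has at least $(L+1)/2$ steps, for a total of at least $n(n-1)/4$. Vertex 1 is untouched throughout, so $F\ge\frac124^{1-n}$.

**Part (c).** We build a path that is stiff at the start, but moves easily once it has changed shape. Let $n$ be even, $m_s=\min(s,n-s)$, and $\chi_i=m_i-m_{i-1}\in\{1,-1\}$. First consider

$$F_0(x)=\frac1p\sum_{s=1}^{n-1}A_s|x_s-x_{s+1}|^p-\sum_{i=1}^nb_ix_i.$$

Let $J_s=A_s\operatorname{sgn}(x_s-x_{s+1})|x_s-x_{s+1}|^{p-1}$ be the current in edge $s$, with $J_0=J_n=0$. Then $r_i=b_i-J_i+J_{i-1}$. The currents determine a state up to an additive constant. We define the data and two states $x^0$ and $u$ as follows.

| | $A_s$ | $b_i$ | $J_s$ at $x^0$ | $J_s$ at $u$ |
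|---|---|---|---|---|
| $p<2$ | $1$ | $1+\chi_i$ | $0$ | $m_s$ |
| $p>2$ | $m_s^{2-p}$ | $1$ | $-m_s$ | $0$ |

Choose the additive constants so that $u\le x^0\le0$. In both cases $r_i(x^0)=1+\chi_i\in\{0,2\}$ and $r_i(u)=1$.

*The initial gains are bounded.* For $p<2$, a relaxation from $x^0$ has length at most $2^{1/(p-1)}$. For $p>2$ and $i\ge2$, raising $x_i$ by $\delta$ lowers $J_{i-1}$ by at least $\delta$, because $m^{2-p}(m+\delta)^{p-1}\ge m+\delta$. The length is then at most 2, and for $i=1$ it equals 2. By (2), a gain is at most twice the length. All gains at $x^0$ are thus smaller than a constant $g$ depending only on $p$.

*Long runs gain much more per step.* Let $q=|p-2|/(p-1)>0$. Changing the difference $u_s-u_{s+1}$ by at most $m_s^q/4$ changes $J_s$ by at most $1/4$. For $p>2$ this follows by substitution. For $p<2$, the difference equals $J_s^{1+q}$, and $|(m\pm\frac14)^{1+q}-m^{1+q}|\ge m^q/4$ for $m\geq1$.

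Let $\eta_i$ be the minimum of $m_s^q/4$ over the edges at $i$, and let $H=\sum_i1/\eta_i$. Then $H=o(n)$ as $n\to\infty$, so we may fix $n$ with $n>4KgH$. Define

$$v_i(\tau)=u_i+\eta_i\lfloor\tau/\eta_i\rfloor .$$

As $\tau$ grows from 0, raise the coordinates one at a time according to this formula, breaking ties arbitrarily. At every moment $0\le u_i+\tau-v_i\le\eta_i$. Each current therefore stays within $1/4$ of its value at $u$, and $r\ge1/2$ throughout.

This run reaches $v(\tau)$ in $t\le\tau H$ steps. By (2), $F_0(u)-F_0(v(\tau))\ge\frac12(n\tau-\sum_i\eta_i)$. For large $\tau$, which we now fix,

$$F_0(x^0)-F_0(v(\tau))>2Kgt. \tag{20}$$

*Conversion to a Dirichlet problem.* Add a vertex with label $Y>0$. Replace each nonzero term $-b_ix_i$ by an edge of weight $b_iY^{1-p}$ to this vertex. The new edge contributes $b_i(1-x_i/Y)^{p-1}$ to $r_i$ for $x_i<Y$. This is at least $b_i$ when $x_i\le0$, and it tends to $b_i$ uniformly on bounded sets as $Y\to\infty$.

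For large $Y$, the new energy $F$ therefore has the same properties: $x^0$ is a subsolution, its gains are smaller than $g$, the residuals along the run are positive, and (20) holds. Now relax the vertices from $x^0$ in the order of that run. By induction with Lemma 1, we reach a subsolution $z\ge v(\tau)$, so $F(z)\le F(v(\tau))$ and $\Delta_0>2Kgt$.

Finally, attach $Kt$ unlabelled leaves to the labelled vertex. Start each of them below $Y$, at a value where its gain is exactly $g$. The greedy rule spends its first $Kt$ steps on these leaves, and gains $Kgt<\Delta_0/2$. □

### 6.5 Summary

Table 1 gives the greedy cost needed to compete with a run of cost $t$, starting from a subsolution.

**Table 1.** Greedy Relaxation against the Best Order

| Energy | Updates | Target | Greedy cost | Ref. |
|---|---|---|---|---|
| $\kappa$-elliptic | vertices | $\Delta_m\le0$ | $O(\kappa^3\log2\kappa)\,t$ | Th. 1 |
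| cooperative, curvature ratio $\kappa$ | vertices or blocks | $\Delta_m\le\varepsilon\Delta_0$ | $4\kappa t\log(1/\varepsilon)$; the logarithm is necessary in general | Th. 2, 3(a,b) |
| $p$-Laplacian, $p\ne2$ | vertices | $\Delta_m\le\Delta_0/2$ | not $O(t)$ | Th. 3(c) |

## 7 Discussion and Remarks

**The Heap Algorithm.** For (P1), let $d_i$ be the weighted degree and $T_i=|d_ix_i-\sum_jA_{ij}x_j|$ the tension used as the heap key in [MH06]. With the key $T_i/\sqrt{d_i}$ and a subsolution as start, Theorem 1 shows that the number of steps to any accuracy is optimal up to an absolute constant. On an unweighted graph, the key $T_i/d_i$ does the same for edge operations, up to the cost of the last step. The original key $T_i$ is covered by the note after Theorem 1, with $\eta=\sqrt{d_{\min}/d_{\max}}$.

**Other Schedules.** A Jacobi sweep from a subsolution is an admissible run of at most $|V|$ steps, since its new values can be installed one at a time. For elliptic energies, Theorem 1 therefore transfers to the greedy rule every energy bound for Jacobi sweeps, for passes in any order, and for any realization of a random order, from the same subsolution. Conversely, one greedy run gives a lower bound on the cost of every order.

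**Changing the Labels.** If some labels in (1) are raised, the old minimizer is a subsolution of the new problem. For an elliptic energy, restarting the greedy algorithm from it is thus optimal in the sense of Theorem 1. Lowering labels is symmetric, since replacing $x$ by $-x$ exchanges subsolutions and supersolutions.

**Residuals of Both Signs.** The assumption on the start cannot be dropped. Take (P1) on a path of five vertices with both ends labelled 0, and start from $(1,\frac12,-1)$. Relaxing the middle vertex and then the other two gives the exact solution. The greedy rule reaches $(\frac14,\frac12,\frac14)$ in two steps, after which all values remain positive forever.

**Over-relaxation.** The competitor cannot be allowed to over-relax. On a path of four vertices with both ends labelled 0, start from the subsolution $(-2,-1)$. A step at the first vertex with relaxation factor $4/3$, followed by an ordinary step at the second, gives the exact solution. Ordinary relaxations never reach it.

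**Open Points.** Our constant $C$ is large, and we have not optimized it or the dependence on $\kappa$. The zero-sum problem (P3) of [MH06] is not covered, because its updates move all coordinates and need not preserve order.

## 8 Conclusion

For uniformly elliptic energies started from a subsolution, planning the order of relaxations saves at most a constant factor over the greedy rule. This holds on every weighted graph and at every accuracy. With overlapping blocks or degenerate edges, and a bounded curvature ratio, the possible saving is logarithmic in the accuracy. For the $p$-Laplacian with $p\ne2$ it is unbounded, even for closing half of the gap.
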